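\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{criterion}[definition]{Criterion}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ordo}[1]{\mathcal{O}(#1)}
\newcommand{\Inear}{I_{\mathrm{near}}}
\newcommand{\Iexact}{I_{\mathrm{exact}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{On the cost of balance in fast multipole methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The balanced fast multipole method uses a complete tree of equally
populated clusters and lets only clusters on the same level interact. We
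ask how many connections the best such tree needs for a given set of
sources. If the leaves may deviate by less than two sources from a
bounded mean size, the answer is a sum over pairs of sources. Our upper
and lower bounds agree up to constants, a constant factor in the
separation parameter, and an arbitrarily small change in one exponent.
For exactly equal clusters the weight of a minimum spanning tree is
added, and this term is necessary on average over random halves of the
set. For $N=2^L$ independent samples, the best exactly balanced tree has
$\Ordo{N}$ connections in expectation for every density of finite entropy
on a cube. It has order $N\log N$ for the Cantor measure, where the small
tolerance in leaf size removes the logarithm. In dimension $D\ge2$,
splitting at exact coordinate medians can lose a factor $\log^{D-1}N$
however the axes are chosen, and $N^{1-1/D}$ if they alternate.
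\end{abstract}

%**************************************************************************

\section{Motivation}

This paper is about the number of interactions in fast multipole methods
(FMMs) on balanced trees. An FMM \cite{FMM,AFMM} approximates the sums
\begin{align}
  \Phi(x)=\sum_{y\in X\setminus\{x\}}G(x,y),
  \qquad x\in X\subset\R^D,\quad |X|=N,
\end{align}
by arranging the sources in a tree of clusters and using expansions for
pairs of well-separated clusters. Engblom \cite{Engblom} proposed to
split every cluster at or near a median. The tree is then complete, its
layout in memory is static, and clusters communicate only within a level.
The design has since been carried to graphics processors and to hybrid
and distributed machines \cite{Goude,Holm,Bull}. These papers estimate
the number of interactions as $\Ordo{N}$ by taking the mesh to be
regular. Extreme distributions are known to give quadratic growth.

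Without balance, $\Ordo{N}$ well-separated pairs always suffice
\cite{CK,Darve}, and the least number for a given set can be found up to
a constant factor \cite{Buchin}. Such pairs may join clusters of very
different cardinalities. With balance, linear bounds are known for
quasi-uniform grids \cite{Bebendorf}, and median splits across the
longest side obey a packing bound of order $\log^{D-1}N$ \cite{DDG}. It
does not seem to have been asked how many interactions balance itself
forces on a given set of sources, when the tree is chosen as well as
possible.

We find two separate costs. The first arises when a thinly populated
region is close to a heavily populated one, and it is measured by a sum
$W$ over pairs of sources. The second arises only for \emph{exactly}
equal clusters. An isolated group with an odd number of sources must
share a pair with another group, and that pair has to interact with all
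the small clusters around it. This cost is measured by the weight $\Psi$
of a minimum spanning tree, where the weight of an edge is the number of
sources near it.

Both quantities are defined in Section~\ref{sec:defs}. Lower bounds are
derived in Section~\ref{sec:analysis}, and two trees are built in
Section~\ref{sec:construction}, which ends with the main result,
Theorem~\ref{thm:main}. Its upper and lower bounds differ by a constant
factor in the separation parameter and by an arbitrarily small change in
the exponent of $W$. The lower bound by $\Psi$ concerns a random half of
the sources. In Section~\ref{sec:examples} we evaluate the bounds in the
worst case and for independent samples, and we compare with splitting at
coordinate medians. We count interactions only, and make no claim about
the time needed to build the trees.

%**************************************************************************

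\section{Balanced trees and source counts}
\label{sec:defs}

Let $X\subset\R^D$ consist of $N\ge4$ distinct sources. We write $B(x,r)$
for the closed ball and put $n(x,r)=|X\cap B(x,r)|$. The parameters
$\theta\in(0,1)$, $s\in(1,2)$ and $b\ge2$ are fixed. Constants implied by
$\lesssim$, $\asymp$ and $\mathcal O$ may depend on these and on $D$.

\begin{criterion}[$\theta$-criterion \cite{Engblom}]
Two disjoint sets, enclosed in balls of radii $R\ge r$ with centers at
distance $d$, are \emph{well-separated} if $R+\theta r\le\theta d$.
\end{criterion}

We use smallest enclosing balls. All our lower bounds hold for arbitrary
enclosing balls.

\begin{definition}[Pyramids]
A \emph{pyramid} on $X$ is a complete binary tree with $2^L$ leaves, all
at depth $L$, whose nodes are non-empty subsets of $X$ called
\emph{clusters}. The root is $X$, and each non-leaf cluster is the
disjoint union of its two children. The pyramid is \emph{exactly
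balanced} if its leaves are singletons. It is \emph{nearly balanced} if
$\beta=N/2^L$ lies in $[2,b]$ and the size of every leaf differs from
$\beta$ by less than $2$.
\end{definition}

The connectivity is that of \cite{Engblom}. Every cluster is strongly
coupled to itself. If $A$ and $A'$ are strongly coupled, then a child of
$A$ and a different child of $A'$ are \emph{weakly} coupled when they are
well-separated and \emph{strongly} coupled otherwise. Let $I$ be the
number of \emph{connections}, that is, of ordered coupled pairs of either
kind. At a fixed order of expansion, the work of the FMM is proportional
to $I$. We denote by $\Iexact(X)$ and $\Inear(X)$ the minima of $I$ over
exactly and nearly balanced pyramids. In the first case $N$ is a power of
two, and in the second any admissible $L$ may be fixed.

Two consequences of the criterion will be used. First, well-separated
clusters satisfy
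\begin{align}
  \label{eq:sep}
  \dist(A,A')\ge d-R-r\ge(1/\theta-1)R\ge2\lambda_0\diam A,
  \qquad \lambda_0\equiv\frac{1-\theta}{4\theta}.
\end{align}
For clusters on the same level with $|A|\ge2$ it follows that
\begin{align}
  \label{eq:strong}
  \dist(A,A')\le\lambda_0\diam A
  \quad\Longrightarrow\quad A\text{ and }A'\text{ are strongly coupled},
\end{align}
since the hypothesis is inherited by every pair of their ancestors.

Second, suppose that $A\subset B(z,\rho)$ and that $A'$ is strongly
coupled to $A$ and has no larger radius. The center of $A$ lies in the
convex hull of $A$, and $d\le(1+1/\theta)R$ with $R\le\rho$. Hence
$A'\subset B(z,4\rho/\theta)$. A cluster at height $j$ above the leaves
has at least $2^j$ sources, and each strong pair has four pairs of
children. If a ball $B(z_A,\rho_A)\supset A$ is chosen for each non-leaf
cluster $A$, we therefore get
\begin{align}
  \label{eq:cost}
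  I\le1+8\sum_{A}2^{-j(A)}\,n(z_A,4\rho_A/\theta).
\end{align}
This also holds for a pyramid on a subset of $X$.

\begin{definition}[Source counts]
For $\lambda>0$ and $t>1$ put
\begin{align}
  W_t(\lambda)=\sum_{x,y\in X,\ x\ne y}n\bigl(x,\|x-y\|/\lambda\bigr)^{-t}.
\end{align}
Let $\Psi(\lambda)$ be the least total weight of a spanning tree of $X$,
where the edge $xy$ has weight
\begin{align}
  \omega_\lambda(xy)=n(x,\lambda\|x-y\|)+n(y,\lambda\|x-y\|).
\end{align}
\end{definition}

Both quantities increase with $\lambda$. Nearest neighbors show that
$W_t(\lambda)\ge N$ for $\lambda>1$. One may view $W_t/N$ as an averaged
form of the expansion constant of \cite{KR}.

%**************************************************************************

\section{Analysis}
\label{sec:analysis}

\subsection{Lower bounds}

Consider a pyramid on a subset $X'\subset X$ whose leaves have at most
$b+2$ sources. For distinct $x,y\in X'$, follow the clusters $A\ni x$ and
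$A'\ni y$ down from the root until they are weakly coupled or are leaves.
Assign $(x,y)$ to that connection. In the weak case \eqref{eq:sep} gives
$|A|\le n(x,\|x-y\|/\lambda_0)$, and $|A'|\le(b+2)|A|$. So in both cases
$|A||A'|\le(b+2)^2n(x,\|x-y\|/\lambda_0)^2$. At most $|A||A'|$ pairs are
assigned to $(A,A')$, and hence
\begin{align}
  \label{eq:lowW}
  I\gtrsim\sum_{x,y\in X',\ x\ne y}n\bigl(x,\|x-y\|/\lambda_0\bigr)^{-2}.
\end{align}
For $X'=X$ the sum is $W_2(\lambda_0)$.

Now let $N$ be a power of two and let $X'$ be a \emph{random half} of
$X$, that is, a uniformly chosen subset with $N/2$ elements. Two given
sources both lie in $X'$ with probability at least $1/6$, so
\eqref{eq:lowW} gives $\E\Iexact(X')\gtrsim W_2(\lambda_0)$.

To bring in $\Psi$ we need two facts about a fixed set $S\subset X$.
Hoeffding's inequality for sampling without replacement \cite{Hoeffding}
gives
\begin{align}
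  \label{eq:hoeff}
  \Prob\bigl(|S\cap X'|<|S|/4\bigr)\le e^{-|S|/8}.
\end{align}
Also, if $\emptyset\ne S\ne X$, then $|S\cap X'|$ is odd with probability
at least $1/4$. To see this, fix one source inside $S$ and one outside.
With probability above $1/2$ exactly one of them lies in $X'$, and
exchanging the two then changes the parity.

Order $X$ by distance from a source $x$. Let $d_x$ be the largest value
of $k/4$ such that fewer than $k/4$ of the first $k$ sources lie in $X'$,
or zero if there is none. Then $\E d_x\lesssim1$ by \eqref{eq:hoeff}, and
$|X'\cap B(x,r)|\ge n(x,r)/4-d_x$ for all $r$.

In an exactly balanced pyramid on $X'$, the clusters of height one form a
perfect matching $\mathcal M$. By \eqref{eq:strong}, the cluster
$\{x,y\}$ is strongly coupled to at least
$|X'\cap B(x,\lambda_0\|x-y\|)|/2$ clusters, and likewise with $x$ and
$y$ exchanged. Averaging the two bounds and summing, we obtain
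\begin{align}
  \label{eq:match}
  16\,I\ge\sum_{e\in\mathcal M}\omega_{\lambda_0}(e)-4\sum_{x\in X}d_x.
\end{align}

We bound the matching by the usual argument with odd components
(cf.~\cite{GW}). Let $\kappa(\tau)$ be the number of components of the
graph on $X$ formed by the edges of weight at most $\tau$. Let $o(\tau)$
be the number of those components that contain an odd number of sources
from $X'$. Each of them is left by an edge of $\mathcal M$ of weight
above $\tau$. Thus every perfect matching has weight at least
$\frac12\int_0^\infty o(\tau)\,d\tau$. We have
$\E o(\tau)\ge(\kappa(\tau)-1)/4$, and Kruskal's algorithm shows that
$\Psi(\lambda_0)=\int_0^\infty(\kappa(\tau)-1)\,d\tau$. So
\eqref{eq:match} gives $\E\Iexact(X')\ge\Psi(\lambda_0)/128-\Ordo{N}$.
Since also $I\ge N/2$, we conclude that
\begin{align}
  \label{eq:lowPsi}
  \E\Iexact(X')\gtrsim W_2(\lambda_0)+\Psi(\lambda_0).
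\end{align}

\subsection{Nets}

The upper bounds use a standard hierarchy of nets (see \cite{HM}). Put
$r_i=4^i$. Choose $i_0$ with $r_{i_0}$ below the least distance in $X$
and let $Z_{i_0}=X$. For $i>i_0$, let $Z_i$ be a maximal subset of
$Z_{i-1}$ whose mutual distances exceed $r_i$. A \emph{cell} of scale $i$
is a pair $v=(z_v,i)$ with $z_v\in Z_i$, and we write $r_v=r_i$. Its
parent is a cell of scale $i+1$ with nearest center, which is within
$r_{i+1}$. The first scale with a single cell gives the root. Each cell
has $\Ordo{1}$ children.

Let $X_v$ be the set of sources descending from $v$ and put $m_v=|X_v|$.
Then
\begin{align}
  \label{eq:cell}
  X\cap B(z_v,r_v/8)\subset X_v\subset B(z_v,4r_v/3).
\end{align}
The second inclusion is a geometric sum. For the first, a source within
$r_v/8$ of $z_v$ has its ancestor of the preceding scale within
$r_v/8+r_v/3<r_v/2$ of $z_v$, and so the parent of that ancestor is $v$.

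Call a cell $u$ \emph{active} if another cell of the same scale has its
center within $8r_u$ of $z_u$. There are $\Ordo{N}$ active cells. Indeed,
one of the two centers belongs to $Z_i\setminus Z_{i+2}$, each source
lies in such a difference for at most two values of $i$, and only
$\Ordo{1}$ points of $Z_i$ are within $8r_i$ of it.

We now set
\begin{align}
  \label{eq:const}
  \eta=1-s/2,\qquad q=\lceil1/\eta\rceil,\qquad
  \Lambda=150/\theta,\qquad \lambda_1=16q(\Lambda+1),
\end{align}
and define $c_v=n(z_v,32r_v/\theta)$ and $M_u=n(z_u,\Lambda r_u)$. A
cluster of height $j$ inside $B(z_v,8r_v)$ contributes at most
$2^{-j}c_v$ to the sum in \eqref{eq:cost}. By the triangle inequality,
\begin{align}
  \label{eq:cM}
  c_v&\le M_u &&\text{if }r_u=r_v/4\text{ and }\|z_u-z_v\|\le5r_v,\\
  \label{eq:cw}
  c_v&\le\omega_{\lambda_1}(e)
  &&\text{if the edge $e$ is longer than $r_v/4$ and has an end in }X_v.
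\end{align}

It remains to compare the numbers $M_u$ with $W_s$. Fix $u$, put
$\gamma=r_u/(16q)$, and let $n_t=n(z_u,t\gamma)$. By \eqref{eq:cell} we
have $1=n_0\le\dots\le n_q\le m_u$, so $n_{t+1}\le m_u^{\eta}n_t$ for
some $t<q$. Let $x$ be one of the $n_t$ sources in $B(z_u,t\gamma)$, and
let $y$ be one of the $M_u-m_u$ sources in
$B(z_u,\Lambda r_u)\setminus X_u$. Then
\begin{align}
  \label{eq:xy}
  x\in X_u,\qquad r_u/16\le\|x-y\|\le(\Lambda+1)r_u=\lambda_1\gamma,
\end{align}
and hence $n(x,\|x-y\|/\lambda_1)\le n_{t+1}$. For each such $y$, these
terms of $W_s(\lambda_1)$ add up to at least
\[
  n_t\,n_{t+1}^{-s}\ge m_u^{-\eta}\,n_{t+1}^{1-s}\ge m_u^{1-s-\eta}
  =m_u^{\eta-1}.
\]
A given pair $(x,y)$ satisfies \eqref{eq:xy} for $\Ordo{1}$ cells.
Summing over all cells, we find
\begin{align}
  \label{eq:sum}
  \sum_u\frac{M_u-m_u}{m_u^{1-\eta}}\lesssim W_s(\lambda_1).
\end{align}

%**************************************************************************

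\section{Construction}
\label{sec:construction}

A cluster that crosses the boundary of a large cell is expensive if it
has few sources. Both constructions aim to let only well-populated
clusters make such crossings.

\subsection{Nearly balanced pyramids}

We lay out the sources as consecutive intervals of length close to one,
adjusting the lengths so that large cells begin and end at round
positions.

As in \cite{ST}, choose for each cell with children a \emph{heavy} child
with the most sources, and call the other children \emph{light}. The
\emph{class} of a cell $w$ is the power of two $k$ with $k\le m_w<2k$.
Let $u$ be the root or a light cell. Following heavy children from $u$
leads to a single source $x_u$. The light children of the cells on this
path are the \emph{pieces} of $u$. Together with $x_u$ they partition
$X_u$.

Each piece has at most $m_u/2$ sources, and hence a smaller class than
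$u$. In particular, light cells of the same class are disjoint, and
\begin{align}
  \label{eq:light}
  \sum_{w\text{ light}}m_w^\eta\le\sum_{k=1,2,4,\dots}\frac Nk(2k)^\eta
  \lesssim N.
\end{align}
Moreover, if $u$ has a piece of class $k$, then $x_u$ and the pieces of
smaller class hold at least $k$ sources. To see this, take a piece of
class at least $k$ that is attached lowest on the path. Its heavy sibling
has at least $k$ sources and consists of $x_u$ and pieces of class
below $k$.

Put $\delta=(1-2^{-\eta})/(2b)$. Let $h_k$ be the largest number of the
form $\beta2^j$, $j\in\mathbf Z$, with $h_k\le\delta k^{1-\eta}$. Give
the root the interval $[0,N)$. Suppose that $u$ has been given a
half-open interval $J_u$ that starts at a multiple of $h_k$, where $k$ is
the class of $u$. We divide $J_u$ among the pieces of $u$, one class at a
time and in decreasing order.

When a class $k$ is reached, let $\rho$ be the unused length divided by
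the number of unplaced sources of $X_u$. Starting from the left end of
the unused part, mark off consecutive lengths $\rho m_w$ for the pieces
$w$ of class $k$. Then round all marks down to multiples of $h_k$; the
left end already is one. The resulting intervals are the $J_w$. What
remains after the last class is the interval of $x_u$.

One such step changes the length per source by at most
$h_k/k\le\delta k^{-\eta}$. This holds for each piece and also for the
remainder, because each has at least $k$ sources. The steps that affect a
given source have strictly decreasing classes. So the length per source
always stays within $\delta/(1-2^{-\eta})=1/(2b)$ of one, and the same is
true of the final interval of each source.

Let the clusters of height $j$ be the sets of sources whose intervals
begin in the blocks $[t\beta2^j,(t+1)\beta2^j)$. Since $\beta\le b$, a
leaf has between $\lfloor\beta-1/2\rfloor$ and $\lceil\beta+1\rceil$
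sources. The pyramid is thus nearly balanced.

Consider a cluster $A$ of height $j\ge1$, and let $v$ be the lowest cell
with $A\subset X_v$. Then $A$ meets two children of $v$, and so it meets
a light child $w$, of class $k$, say. The block of $A$ meets both $J_w$
and its complement, so it has an endpoint of $J_w$ in its interior. This
requires $\beta2^j>h_k$, and it happens for at most two clusters of each
height. By \eqref{eq:cM}, the clusters associated with $w$ contribute at
most $2c_v\beta/h_k\lesssim M_w/m_w^{1-\eta}$ to the sum in
\eqref{eq:cost}. Using \eqref{eq:sum}, \eqref{eq:light} and
$W_s(\lambda_1)\ge N$, we arrive at
\begin{align}
  \label{eq:upnear}
  \Inear(X)\lesssim W_s(\lambda_1).
\end{align}

\subsection{Exactly balanced pyramids}

With exact counts nothing can be stretched, and remainders must be passed
between cells instead. Passing remainders along a spanning tree is a
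known way to obtain one partition into parts of equal measure \cite{GL}.
We need nested partitions on all levels, with no control of the density.
We obtain them by rounding a single flow more coarsely as the cells grow.

Let $X'\subset X$ have $N'=2^L$ elements, and put $m_v'=|X'\cap X_v|$.
The nets and all other counts still refer to $X$. Take a spanning tree of
$X$ of weight $\Psi(\lambda_1)$, and let every source of $X'$ send one
unit of flow along it to a fixed vertex. The net flow out of any set
$S\subset X$ is congruent to $|S\cap X'|$ modulo $N'$.

At scale $i$, call a tree edge \emph{short} if its length is at most
$r_i$. Two distinct cells $v,v'$ of scale $i$ are \emph{linked} if a
short edge joins $X_v$ and $X_{v'}$. Their centers are then within
$4r_i$, so linked cells are active and each cell has $\Ordo{1}$ links.
Let $F(v,v')$ be the net flow from $X_v$ to $X_{v'}$ along short edges.

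Let $g_v$ be the largest power of two not exceeding
$\max\{1,\sigma m_v'\}$, where $\sigma\in(0,1)$ is a small constant
depending on $D$. Let $f(v,v')$ be the remainder of $F(v,v')$ on division
by $\min\{g_v,g_{v'}\}$, taken with the sign of $F(v,v')$. Then $f$ is
antisymmetric, vanishes for cells that are not linked, and satisfies
\begin{align}
  \label{eq:f}
  |f(v,v')|\le\sigma\min\{m_v',m_{v'}'\}.
\end{align}

A \emph{pile} is a set of sources stored as a disjoint union of exactly
balanced pyramids, one for each non-zero binary digit of its size. We use
two operations on piles.

\emph{Addition} joins two piles by binary addition, where each carry
joins two equal pyramids under a new cluster. At most one cluster of each
height is created. Suppose that both piles lie in $B(z_v,8r_v)$ and that
the size of one of them is divisible by a power of two $g$. Then all new
clusters have size at least $2g$, and together they contribute at most
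$c_v/g$ to the sum in \eqref{eq:cost}. We call this contribution the cost
of the addition.

\emph{Withdrawal} takes a pile of a given size $t$ out of a pile that is
at least as large. For each binary digit $2^a$ of $t$, take the smallest
pyramid of size at least $2^a$ and halve it repeatedly until a pyramid of
size $2^a$ can be removed. The remaining sizes are distinct, and no
cluster is created.

Going up through the scales, we build piles $Y_v$ that partition $X'$ at
each scale and satisfy
\begin{align}
  \label{eq:inv}
  |Y_v|=m_v'-\sum_{v'}f(v,v'),\qquad Y_v\subset B(z_v,8r_v).
\end{align}
At scale $i_0$ there are no short edges and we take $Y_v=X'\cap X_v$. For
distinct cells of a later scale, put
\begin{align}
  t(v,v')=f(v,v')-\sum_{w,w'}f(w,w'),
\end{align}
where $w$ and $w'$ run over the children of $v$ and $v'$. This is
antisymmetric and vanishes unless $v$ and $v'$ are linked. We proceed in
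three steps.
\begin{enumerate}
\item Each cell adds up the piles of its children.
\item Each cell $v$ withdraws a pile of size $t(v,v')$ for every $v'$
  with $t(v,v')>0$.
\item Each withdrawn pile is delivered to $v'$ and added to the pile
  there.
\end{enumerate}
By antisymmetry, the pile of $v$ has size
$m_v'-\sum_{v'\ne v}\sum_{w,w'}f(w,w')$ after step~1. Only $\Ordo{1}$
non-zero terms are involved. By \eqref{eq:f}, for small $\sigma$ this
size is at least $m_v'/2$, while $\sum_{v'}|t(v,v')|\le m_v'/2$. So
step~2 is possible, and after step~3 the size is as in \eqref{eq:inv}.
After step~1 the pile lies in $B(z_v,3r_v)$, and a delivered pile
therefore lies in $B(z_{v'},7r_v)$. This proves \eqref{eq:inv}.

The pile of the root has size $N'$, so it is a single exactly balanced
pyramid. Each of its non-leaf clusters was created in some addition. We
bound the costs of the additions in steps 3 and 1 in turn.

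Consider a delivery from $v$ to $v'$ at scale $i$. If a tree edge $e$ of
length in $(r_{i-1},r_i]$ joins $X_v$ and $X_{v'}$, the cost is at most
$\omega_{\lambda_1}(e)$ by \eqref{eq:cw}. Each edge is charged at most
once in this way. Otherwise $F(v,v')=\sum_{w,w'}F(w,w')$, and some pair
of children $w,w'$ is linked. Let $u$ minimize $g_u$ among the children
in such pairs. As $g$ does not decrease from child to parent,
\[
  t(v,v')\equiv F(v,v')-\sum_{w,w'}F(w,w')=0\pmod{g_u}.
\]
By \eqref{eq:cM} the cost is then at most $M_u/g_u$.

For step~1, order all ends of tree edges by the length of the edge,
breaking ties once and for all. Start with the child that contains the
greatest end in $X_v$, and add the other children $w$ one at a time. If
the greatest end in $X_w$ belongs to an edge $e$ longer than $r_w$, the
cost is at most $\omega_{\lambda_1}(e)$ by \eqref{eq:cw}. This end is
greatest in $X_w$ but not in $X_v$, which happens for at most one cell
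$w$. So each edge is charged at most twice in this way. Otherwise all
edges leaving $X_w$ are short at the scale of $w$, and \eqref{eq:inv}
gives
\[
  |Y_w|\equiv\sum_{w'}\bigl(F(w,w')-f(w,w')\bigr)\pmod{N'},
\]
the sum being over the cells linked to $w$. Let $u$ minimize $g_u$ among
these cells and $w$ itself. Then $g_u$ divides $N'$ and hence $|Y_w|$,
and the cost is again at most $M_u/g_u$.

Every cell $u$ that was charged has a link or a sibling, so it is active.
It is charged $\Ordo{1}$ times, since the addition takes place at a
nearby cell of the next scale. As $g_u\gtrsim\max\{1,m_u'\}$, we obtain
\begin{align}
  \label{eq:upexact}
  \Iexact(X')\lesssim\Psi(\lambda_1)
  +\sum_{u\text{ active}}\frac{M_u}{\max\{1,m_u'\}}.
\end{align}
For $X'=X$ the last sum is
$\Ordo{N}+\sum_{u\text{ active}}(M_u-m_u)/m_u\lesssim W_s(\lambda_1)$ by
\eqref{eq:sum}. For a random half the same bound holds in expectation,
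because \eqref{eq:hoeff} gives
$\E[1/\max\{1,m_u'\}]\le4/m_u+e^{-m_u/8}\lesssim1/m_u$.

Collecting \eqref{eq:lowW}, \eqref{eq:lowPsi}, \eqref{eq:upnear} and
\eqref{eq:upexact}, we have proved the following.

\begin{theorem}
\label{thm:main}
Let $X\subset\R^D$ have $N\ge4$ points, let $\theta\in(0,1)$ and
$s\in(1,2)$, and take $\lambda_0=(1-\theta)/(4\theta)$ and
$\lambda_1\le C_s/\theta$ as in \eqref{eq:const}. If $2\le N/2^L\le b$,
then
\begin{align}
  W_2(\lambda_0)\lesssim\Inear(X)\lesssim W_s(\lambda_1).
\end{align}
If $N$ is a power of two and $X'$ is a random half of $X$, then
\begin{gather}
  W_2(\lambda_0)\lesssim\Iexact(X)\lesssim
  W_s(\lambda_1)+\Psi(\lambda_1),\\
  W_2(\lambda_0)+\Psi(\lambda_0)\lesssim\E\Iexact(X')\lesssim
  W_s(\lambda_1)+\Psi(\lambda_1).
\end{gather}
The constants depend only on $D$, $\theta$, $s$ and $b$.
\end{theorem}

Replacing $\lambda_0$ by $\lambda_1$ amounts to making $\theta$ smaller
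by a constant factor. The bound by $W_2(\lambda_0)$ is informative only
for $\lambda_0>1$, that is, for $\theta<1/5$. The lower bounds in the
next section hold for every $\theta$.

Some randomness is needed for the lower bound by $\Psi$, since all
parities may happen to be favorable. For instance, the $2^L$ left
endpoints at stage $L$ of the middle-thirds construction carry an obvious
exactly balanced pyramid with $\Ordo{N}$ connections.

Our clusters are sets of sources and, unlike the boxes in \cite{Engblom},
they do not tile a domain. The trees therefore serve to evaluate the
field at the sources.

%**************************************************************************

\section{Examples}
\label{sec:examples}

We apply Theorem~\ref{thm:main} in three settings. In this section a
\emph{scale} is a number $r=2^{-i}r_0$, $i\ge0$, where $r_0\ge\diam X$.

To bound $\Psi$ we use a Euclidean minimum spanning tree. Let $\xi_r(y)$
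count its edges that have length in $(r/2,r]$ and an end in
$B(y,\lambda_1r)$. Then
\begin{align}
  \label{eq:xi}
  \Psi(\lambda_1)\le2\sum_{y\in X}\sum_r\xi_r(y),\qquad\xi_r(y)\lesssim1.
\end{align}
For the second bound, divide $B(y,(\lambda_1+1)r)$ into $\Ordo{1}$ sets
of diameter at most $r/2$. Sources in the same set are joined by a tree
path with no edge longer than $r/2$. As the tree has no cycles, at most
one longer edge joins any two sets.

\subsection{The worst case}

Let $\Delta$ be the ratio of the largest to the smallest distance in $X$.
For fixed $y$ and $r$, the sources $x$ with $r/2<\|x-y\|\le r$ can be
divided into $\Ordo{1}$ sets of diameter at most $r/(2\lambda_1)$. A set
with $k$ sources contributes at most $k^{1-s}\le1$ to $W_s(\lambda_1)$.
Together with \eqref{eq:xi} this gives
$W_s(\lambda_1)+\Psi(\lambda_1)\lesssim N\log(2\Delta)$.

For the converse we use the familiar geometric progression. Put
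$a=2+1/\lambda_0$, and place $N/g$ copies of $\{a,a^2,\dots,a^g\}$ along
a line with period $2a^{g+1}$. Let $x=a^k$, let $y<x$ lie in the same
copy, and suppose that $A\ni x$ and $A'\ni y$ are well-separated. By
\eqref{eq:sep}, $\diam A<(a-1)a^k$, so any other source of $A$ is a
smaller member of the same copy. Such a source would give
$\dist(A,A')\le a^{k-1}$ and $\diam A\ge(a-1)a^{k-1}$, contradicting
\eqref{eq:sep}. Hence $A=\{x\}$. All these $N(g-1)/2$ pairs $(x,y)$ are
thus assigned to connections between leaves.

\begin{corollary}
\label{cor:spread}
Both $\Inear(X)$ and $\Iexact(X)$ are $\Ordo{N\log(2\Delta)}$. If $g$ and
$N$ are powers of two with $\log_2N\le g\le N$, there is a set with
$\log(2\Delta)\asymp g$ for which both are of order $Ng$.
\end{corollary}

\subsection{Independent samples}

Let $X$ consist of $N$ independent samples from a non-atomic probability
measure $\mu$ whose support has diameter at most $r_0$. Write
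$\mu(x,r)=\mu(B(x,r))$, and let $S$ be a closed set containing the
support. We call $S$ \emph{linearly connected} if, for some $K_0$, any
$x,y\in S$ lie in a connected subset of $S\cap B(x,K_0\|x-y\|)$. Put
$K=2\lambda_1+K_0$, with $K_0=0$ when connectivity is not assumed.

Given $\varepsilon\in(0,1)$, call the scale $r$ \emph{regular} at $y$ if
\begin{align}
  \label{eq:reg}
  \mu(z,r/K)\ge\varepsilon\,\mu(y,Kr)
  \qquad\text{for all }z\in S\cap B(y,Kr).
\end{align}
Let $\Pi$ be the $\mu$-average over $y$ of the number of irregular
scales. We claim that, with constants depending also on $\varepsilon$ and
$K_0$,
\begin{align}
  \label{eq:EW}
  \E W_s(\lambda_1)&\lesssim N(1+\Pi),\\
  \label{eq:EPsi}
  \E\Psi(\lambda_1)&\lesssim N(1+\Pi)
  \qquad\text{if $S$ is linearly connected}.
\end{align}

A binomial variable $Z$ satisfies $\E(1+Z)^{-s}\lesssim(1+\E Z)^{-s}$,
and so
\[
  \E W_s(\lambda_1)\lesssim N\iint
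  \frac{N\,d\mu(x)\,d\mu(y)}{\bigl(1+N\mu(x,\|x-y\|/\lambda_1)\bigr)^s}.
\]
Fix $y$ and group the points $x$ by the scale with $r/2<\|x-y\|\le r$. A
set of diameter at most $r/(2\lambda_1)$ and measure $p$ contributes at
most $Np/(1+Np)^s\le1$ to the inner integral. Each irregular scale
therefore contributes $\Ordo{1}$. At regular scales we have
$\mu(x,\|x-y\|/\lambda_1)\ge\varepsilon\mu(y,\|x-y\|)$. The set of $x$
with $\mu(y,\|x-y\|)\le u$ has measure at most $u$. So the regular scales
together contribute at most
$\int_0^1N(1+\varepsilon Nu)^{-s}\,du\lesssim1$, which proves
\eqref{eq:EW}.

For \eqref{eq:EPsi} we use \eqref{eq:xi} and condition on one sample $y$.
Each irregular scale contributes $\Ordo{1}$. A scale with
$S\subset B(y,Kr)$ can carry an edge only if $r/2<\diam S\le2Kr$, and
there are $\Ordo{1}$ such scales. Let $r$ be regular with
$S\not\subset B(y,Kr)$, and put $a_r=N\mu(y,Kr)$.

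If $\xi_r(y)>0$, then another sample lies in $B(y,Kr)$. This has
probability at most $a_r$. Furthermore, deleting a counted edge, of
length $\ell>r/2$, splits $X$ into two sets at distance $\ell$. On a
connected set joining the ends of the edge there is a point equally far
from these two sets. We thus find $z\in S\cap B(y,Kr)$ with
$\dist(z,X)>r/4$. Fix an $r/8$-net of $S\cap B(y,Kr)$ with $\Ordo{1}$
points. The ball of radius $r/K$ around one of them contains no sample.
By \eqref{eq:reg},
\begin{align}
  \label{eq:Exi}
  \E\xi_r(y)\lesssim\min\{a_r,e^{-\varepsilon a_r/2}\}.
\end{align}
Since $S$ is connected, it has a point at distance $3Kr/4$ from $y$.
Applying \eqref{eq:reg} there gives $a_{r/2}\le(1-\varepsilon)a_r$. The
numbers $a_r$ therefore decrease geometrically along these scales, and
the bounds \eqref{eq:Exi} sum to $\Ordo{1}$. This proves \eqref{eq:EPsi}.

If $\mu$ is \emph{doubling}, meaning that $\mu(x,2r)\lesssim\mu(x,r)$ for
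$x$ in the support and $r>0$, we let $S$ be the support. Then $\Pi=0$ for
small $\varepsilon$.

Next, let $\mu$ have a density $\varphi$ on $[0,1]^D$ with entropy
$H=\int\varphi\log\varphi<\infty$. Take $S=\R^D$ and $r_0=\sqrt D$. We
use the known principle that porous scales cost entropy (see
\cite{Shmerkin}). Take a uniformly shifted dyadic grid whose cubes of
generation $i\ge0$ have side $8KDr$, where $r=2^{-i}r_0$. Fix $k$ so that
the cubes of generation $i+k$ have diameter at most $r/K$, and put
$\varepsilon=2^{-kD-1}$. For a cube $Q$, let $h(Q)$ be the relative
entropy, with respect to the uniform distribution, of the normalized
masses of its $2^{kD}$ subcubes. With
$H_i=\sum_Q\mu(Q)\log(\mu(Q)/\vol Q)$, summed over generation $i$, we
have
\[
  H_{i+k}-H_i=\sum_Q\mu(Q)h(Q),\qquad -\Ordo{1}\le H_i\le H,
\]
where the inequalities follow from Jensen's inequality. The sum of
$\mu(Q)h(Q)$ over all generations is therefore $\Ordo{1+H}$.

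Suppose that $r$ is irregular at $y$. With probability at least $1/2$,
the ball $B(y,2Kr)$ lies in one cube $Q$ of generation $i$. The subcube
containing a point $z$ that violates \eqref{eq:reg} then has mass below
$\varepsilon\mu(Q)$, whereas its uniform share is $2\varepsilon\mu(Q)$.
Pinsker's inequality gives $h(Q)\ge2\varepsilon^2$. Averaging over $y$
and the shift yields $\Pi\lesssim1+H$.

Finally, say that $\mu$ is of \emph{Cantor type} if two conditions hold
for $0<r\le r_0$. First, $\mu(x,r)\asymp r^\alpha$ on the support, for
some $\alpha>0$. Second, the support splits into parts of diameter
$\Ordo{r}$ whose mutual distances exceed $r$. The middle-thirds Cantor
measure is an example. Each part has measure of order $r^\alpha$, so
their number is of order $r^{-\alpha}$.

For large $N$, Chernoff's bound and a union bound show that the following
holds with probability at least $1/2$. At every scale with
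$Nr^\alpha\ge\sqrt N$, all parts are occupied and
$n(x,\lambda_0r)\gtrsim Nr^\alpha$ for all $x\in X$. A spanning tree
needs at least one edge fewer than the number of parts to join them, and
each such edge has $\omega_{\lambda_0}\gtrsim Nr^\alpha$. So the tree has
$\gtrsim N/\tau$ edges of weight above $\tau$, for $\sqrt N\le\tau\le cN$
and a constant $c>0$. Integrating over $\tau$ gives
$\E\Psi(\lambda_0)\gtrsim N\log N$. A sample of size $N$ is a random half
of a sample of size $2N$, so Theorem~\ref{thm:main} gives
$\E\Iexact(X)\gtrsim N\log N$. Corollary~\ref{cor:spread} gives the
matching upper bound. Indeed, the least distance is below $t$ with
probability $\Ordo{N^2t^\alpha}$, so $\E\log(2\Delta)\lesssim\log N$.

\begin{corollary}
Let $X$ consist of $N$ independent samples from a non-atomic probability
measure $\mu$ of compact support, with $N$ a power of two in the
statements on $\Iexact$.
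\begin{enumerate}
\item[(a)] If $\mu$ has a density on $[0,1]^D$ with entropy $H<\infty$,
  then $\E\Inear(X)$ and $\E\Iexact(X)$ are $\Ordo{N(1+H)}$.
\item[(b)] If $\mu$ is doubling, then $\E\Inear(X)\asymp N$. If its
  support is also linearly connected, then $\E\Iexact(X)\asymp N$.
\item[(c)] If $\mu$ is of Cantor type, then $\E\Inear(X)\asymp N$ but
  $\E\Iexact(X)\asymp N\log N$.
\end{enumerate}
In (b) and (c) the constants depend also on $\mu$.
\end{corollary}

Part (a) covers all the distributions tested in \cite{Engblom}. Part (b)
covers the uniform measure on a compact connected smooth curve or
surface.

\subsection{Coordinate medians}

Let $D\ge2$. By a theorem of Sobol' \cite{Sobol} there is an integer
$t=t(D)$ with the following property. For each $L\ge t$, some set of
$N=2^L$ points in $[0,1)^D$ has exactly $N\vol Q$ points in every dyadic
box $Q$ with $\vol Q\ge2^t/N$. Obtain $X$ from such a set by adding $1$
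to every coordinate that is at least $1/3$. The sources then fill $2^D$
boxes evenly, with gaps of width one between them.

Comparison with dyadic cubes gives $n(x,r)\asymp1+Nr^D$ for $x\in X$ and
$r\le2\sqrt D$. Hence
\[
  W_s(\lambda_1)\lesssim\sum_{x\ne y}n(x,\|x-y\|)^{-s}
  \le N\sum_{k\ge1}k^{-s}\lesssim N.
\]
The sources in each of the $2^D$ boxes can be joined by edges of length
$\Ordo{N^{-1/D}}$, which have bounded weight. Another $2^D-1$ edges, of
weight at most $2N$ each, complete a spanning tree. Thus
$\Psi(\lambda_1)\lesssim N$.

Now split every cluster at the exact median of some coordinate, chosen by
any rule. Down to depth $\ell=L-t-2$, the clusters correspond to dyadic
boxes in the original coordinates. Say that a box \emph{straddles} a
coordinate if its side in that coordinate contains $1/3$. The relative
position of $1/3$ in such a side is $1/3$ or $2/3$. So the first and last
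quarters of the box are on opposite sides of a gap, and both contain
sources. A straddling cluster at depth $\ell$ thus has diameter at least
one. All clusters at this depth have $2^{t+2}$ sources, and by
\eqref{eq:strong} it is strongly coupled to $\gtrsim N$ of them.

If a box straddles $k$ coordinates, then one child straddles $k$ and the
other at least $k-1$. By induction and Pascal's rule, the box has at
least $\sum_{i<k}\binom ji$ straddling descendants $j$ levels below it.
The root straddles $D$ coordinates, so there are at least
$\binom{\ell}{D-1}$ straddling clusters at depth $\ell$. If the axes are
used cyclically, the number of boxes that straddle the first coordinate
doubles at every split in another coordinate. It is then at least
$2^{\ell-\lceil\ell/D\rceil}$.

\begin{corollary}
For $D\ge2$ and all large $N=2^L$ there is a set $X$ with
$\Iexact(X)\lesssim N$ on which every exactly balanced pyramid built from
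coordinate medians has $I\gtrsim N\log^{D-1}N$. If the axes are used
cyclically, then $I\gtrsim N^{2-1/D}$.
\end{corollary}

The first bound includes the choice of axis by the shape of the box, as
in \cite{Goude}. The second applies to the successive splitting along
each axis described in \cite{Engblom}, when the medians are exact.

%**************************************************************************

\section{Conclusions}

The number of connections in the best nearly balanced pyramid lies
between constant multiples of $W_2(\lambda_0)$ and $W_s(\lambda_1)$, for
any $s\in(1,2)$. Exact balance adds at most a constant multiple of the
spanning tree weight $\Psi(\lambda_1)$, and for a random half of the
sources a constant multiple of $\Psi(\lambda_0)$ cannot be avoided. For
independent samples, a linear expected number of connections is therefore
possible for all densities of finite entropy on a cube. With a small
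tolerance in the leaf size it is also possible for all non-atomic
doubling measures of compact support. Splitting at exact coordinate
medians can be superlinear even for evenly filled boxes.

We have not closed the gap between the exponents $s$ and $2$. The
constants in our constructions are large, and the trees have not been
tested numerically.

%**************************************************************************

\end{document}
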